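# Adaptive Confidence Sets for Densities under Arbitrary Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L^2$ confidence set that is honest over densities of regularity $r$ can adapt to regularities up to $2r$. Khan and Randrianarisoa showed that non-interactive local differential privacy lowers this boundary to $4r/3$. We ask how far *any* local constraint can move it. We allow every family of channels that is closed under preprocessing of the input, including pure, approximate and Rényi privacy at all levels, bandwidth limits and noisy links. With adaptation understood up to logarithms, the boundary always lies between $4r/3$ and $2r$ without interaction, between $3r/2$ and $2r$ with shared randomness, and between $3r/2$ and $3r$ with sequential interaction. All six constants are attained, the last for $r>1/2$. Thus pure differential privacy is the worst non-interactive case, while some constraints widen the range beyond the classical one. The proof expresses the optimal diameter through a single function, the $\chi^2$ capacity of the constraint on $k$ inputs. Under Rényi privacy of order $\lambda\in(1,2]$, for example, the non-interactive boundary is $2\lambda r/(2\lambda-1)$.

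## 1 Introduction

In a local model of data collection, the statistician sees only the reports that individuals produce from their own observations. A constraint, usually one of privacy or bandwidth, says which channels they may use. Such constraints slow estimation. They also affect how well the error of an estimator can be assessed from the data.

A confidence set is honest over a model if its coverage holds uniformly there (Li, 1989). It adapts to a submodel if its diameter on that submodel has the order of the minimax estimation rate. Without constraints, $L^2$ honesty over densities of regularity $r$ is compatible with adaptation to regularity $s$ exactly when $s\le2r$ (Robins and van der Vaart, 2006; Bull and Nickl, 2013). Khan and Randrianarisoa (2026) proved that the condition becomes $s\le4r/3$ under non-interactive local differential privacy (LDP) of bounded level. They left the effect of interaction open.

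Their result concerns one definition of privacy. Could another definition push the ratio below $4/3$, perhaps down to $1$? Could one push it above $2$? Comparing the strength of two constraints does not settle this, because the benchmark estimation rate changes with the constraint. We answer both questions assuming only that an individual may transform her observation before feeding it to a permitted channel.

For bounded LDP, the estimation rates are due to Duchi et al. (2018) and Butucea et al. (2020), and the non-interactive testing rates to Lam-Weil et al. (2022). Testing becomes easier with shared randomness (Acharya et al., 2019) or interaction (Berrett and Butucea, 2020; Butucea et al., 2023). These rates already suggest the ratio $2$ for that particular constraint. Local versions of Rényi privacy (Mironov, 2017) were studied by Duchi and Ruan (2024), and nonparametric testing under bandwidth limits by Szabó et al. (2023).

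**Inference under general constraints.** The closest general results are those of Acharya et al. (2020a, 2022) on discrete distributions. They attach an information matrix to each channel and prove lower bounds for estimation and testing in terms of its nuclear, Hilbert–Schmidt and operator norms. Their bounds are matched for particular families of channels, but not in general: Acharya et al. (2022) give a family for which the interactive testing bound is loose. We use their lower-bound methods. The new ingredients are that closure under preprocessing lets one function control all three norms, and that it turns an unspecified channel into matching procedures.

The paper makes three contributions.

1. *Universal limits on the boundary.* We find the smallest and largest possible adaptation ranges for each of three classes of protocols (Theorem 3.1).
2. *The optimal diameter for every constraint.* We determine it up to constants for non-interactive protocols and finitely many regularities. For a continuum of regularities, for shared randomness, and for interaction when $r>1/2$, we determine it up to logarithms (Theorem 3.2).
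3. *A law linking estimation and adaptation.* When the capacity grows like a power, the estimation exponent determines all three boundaries (Theorem 7.1). This covers Rényi privacy of every order above one.

The reason behind these limits is that enlarging the input alphabet cannot reduce the capacity, and can increase it at most linearly.

## 2 Model and assumptions

**Constrained observations.** The observations $X_1,\dots,X_n$ are independent with density $f$ on $[0,1]$. A *constraint* $\mathcal Q$ is a family of Markov kernels from $[0,1]$ to countably generated spaces such that

$$Q\in\mathcal Q\quad\Longrightarrow\quad\Big(x\mapsto\int Q(\cdot\mid y)\,P(dy\mid x)\Big)\in\mathcal Q$$

for every Markov kernel $P$ on $[0,1]$. Bounding a jointly convex divergence between $Q(\cdot\mid x)$ and $Q(\cdot\mid x')$, uniformly in $x,x'$, defines a constraint. So does bounding the size of the output alphabet, or prescribing one noisy channel and leaving the encoder free.

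Individual $i$ releases $Z_i\sim Q_i(\cdot\mid X_i)$, where $Q_i\in\mathcal Q$. We consider three nested classes $\pi$ of protocols:

- *non-interactive* ($\mathrm{ni}$): the $Q_i$ are deterministic;
- *shared randomness* ($\mathrm{sh}$): they depend measurably on a public seed independent of the data;
- *sequentially interactive* ($\mathrm{si}$): $Q_i$ may also depend on $Z_1,\dots,Z_{i-1}$.

The transcript $Z$ consists of the seed and the reports, and $P_f$ is its law.

**Besov classes.** We use a sufficiently regular boundary-corrected wavelet basis (Cohen et al., 1993; Giné and Nickl, 2016, Section 4.3.5). As in Khan and Randrianarisoa (2026), for $0<t<S$, $\Sigma(t)$ is the set of densities bounded by $U$ whose coarse scaling coefficients have Euclidean norm at most $R$ and whose level-$j$ wavelet coefficients have norm at most $R2^{-jt}$. These sets are nested, closed and convex, and contain the uniform density $1$.

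For $D=2^J\ge D_0$, let $\varphi_{D,l}$ and $\psi_{D,l}$, $l\le D$, be the scaling functions and wavelets of level $J$. Both families are orthonormal, and the wavelets integrate to zero. Either family $(h_l)$ satisfies

$$\Big\|\sum_l|h_l|\Big\|_\infty\le C_\psi\sqrt D,\qquad\|h_l\|_1\le C_\psi/\sqrt D.\tag{2.1}$$

The projection $\Pi_D$ onto the span of the $\varphi_{D,l}$ satisfies $\|f-\Pi_Df\|_2^2\le b_tD^{-2t}$ on $\Sigma(t)$, where $b_t=R^2/(1-2^{-2t})$.

**Capacity.** From now on $k$, $L$ and $D$ denote powers of two. A channel $W=(W_1,\dots,W_k)$ with $k$ inputs is *available* if $W_a=\int Q(\cdot\mid x)P_a(dx)$ for some $Q\in\mathcal Q$ and some probability measures $P_a$. For $k\ge2$, put

$$T(k)=\sup_{W\text{ available}}\ \frac1k\sum_{a=1}^k\chi^2\Big(W_a\,\Big\|\,\frac1k\sum_bW_b\Big)\ \le\ k-1.$$

This is a version, with $k$ equiprobable inputs, of the $\chi^2$ capacity of Han and Niles-Weed (2024). Appendix A shows that

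$$T(k)\le T(L)\le8(L/k)\,T(k),\qquad2\le k\le L.\tag{2.2}$$

**Benchmark rates.** Define

$$G_{\rm ni}(L)=\frac{T(L)}{\sqrt L},\qquad G_{\rm sh}(L)=\max_{2\le k\le L}\frac{T(k)}{\sqrt k},\qquad G_{\rm si}(L)=\sqrt{T(2)T(L)}.$$

By (2.2), each of these satisfies

$$(L/L')^{1/2}G_\pi(L)\le G_\pi(L')\le8(L'/L)^{1/2}G_\pi(L),\qquad L\le L'.\tag{2.3}$$

Let $L_t$ be the least $L\ge2$ with $L^{2t+2}\ge nT(L)$. Let $L_\pi$ be the least $L\ge2$ with $L^{2r+1}\ge nG_\pi(L)$. Set

$$\delta_n(t)=L_t^{-t},\qquad\rho_n^\pi=L_\pi^{-r}.$$

We show in (5.1) and Appendix C.3 that $\delta_n(t)$ is the minimax $L^2$ estimation rate over $\Sigma(t)$ for all three classes of protocols.

**Honest and adaptive confidence sets.** We call $C_n$ *honest* if $P_f(f\in C_n)\ge1-\gamma$ for all $f\in\Sigma(r)$. Events involving $C_n$ are assumed measurable. Its diameter $|C_n|_2$ is *of order* $d_n$ over a class if $P_f(|C_n|_2>M_nd_n)\to0$ uniformly over that class whenever $M_n\to\infty$.

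Write $N=nT(2)$ and $\ell_n=\log(e+N)$. Adaptation to $s$ is *possible* if some honest set has diameter of order $\ell_n\delta_n(t)$ over $\Sigma(t)$ for every $t\in[r,s]$. It is *impossible* if, for every $c$, no honest set has diameter of order $\ell_n^c\delta_n(s)$ over $\Sigma(s)$. The *boundary ratio* is $\kappa$ if adaptation is possible for $s\le\kappa r$ and impossible for $s>\kappa r$.

**Standing assumptions.** We fix $r>0$, $S>3r$, $R\ge1$, $U>1$ and $\gamma\in(0,1/2)$. The constraint may depend on $n$, provided $N\to\infty$. Constants in the general results do not depend on $n$ or $\mathcal Q$.

By minimality, (2.2) and (2.3), for large $n$,

$$L_t^{2t+2}\asymp nT(L_t),\qquad L_\pi^{2r+1}\asymp nG_\pi(L_\pi),\qquad\log L_t\asymp\log L_\pi\asymp\ell_n.\tag{2.4}$$

The first two relations determine $L_t$ and $L_\pi$ up to constants. Since $\delta_n(t)^2\asymp L_t^2/\{nT(L_t)\}$, we also have $\delta_n(s)\lesssim\delta_n(t)$ for $t\le s$.

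## 3 The adaptation boundary

**Theorem 3.1.** *Let $\kappa_-$ and $\kappa_+$ be given by the following table.*

| Protocols | $\kappa_-$ | $\kappa_+$ |
|---|---|---|
| non-interactive | $4/3$ | $2$ |
| shared randomness | $3/2$ | $2$ |
| sequentially interactive | $3/2$ | $3$ |

1. *Under every constraint, adaptation is possible for $s\le\kappa_-r$.*
2. *Under every constraint, adaptation is impossible for $s>\kappa_+r$.*
3. *Each entry is the boundary ratio of some pure or approximate LDP constraint. For the entry $3$ we assume $r>1/2$.*
4. *If the constraint does not depend on $n$, adaptation is impossible for $s>2r$, even with sequential interaction.*

We derive this from a description of the optimal diameter. Put $\underline\rho_n^\pi=\rho_n^\pi$ for $\pi\in\{\mathrm{ni},\mathrm{si}\}$ and $\underline\rho_n^{\rm sh}=\ell_n^{-3/4}\rho_n^{\rm sh}$.

**Theorem 3.2.** *Fix a constraint and a class $\pi$ of protocols.*

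1. *Assume $r>1/2$ if $\pi=\mathrm{si}$. There is a set, honest for every $n$, whose diameter is of order $\ell_n\{\delta_n(t)\vee\rho_n^\pi\}$ over $\Sigma(t)$ for all $t\in[r,S)$. If $\pi\ne\mathrm{si}$ and $t$ ranges over a prescribed finite set, the factor $\ell_n$ can be dropped.*
2. *If an honest set has diameter of order $d_n$ over $\Sigma(t)$, where $t\in[r,S)$, then $d_n\gtrsim\delta_n(t)\vee\underline\rho_n^\pi$.*

Part 2 is proved in Section 4 and part 1 in Section 5.

*Proof of Theorem 3.1.* Put $\kappa=s/r$ and $L=L_s$, and let $L'$ be the least power of two with $L'\ge L^\kappa$. Then $(L')^{-r}\asymp\delta_n(s)$. Let $\Phi(x)=nG_\pi(x)/x^{2r+1}$. By (2.4), $\Phi(L_\pi)\asymp1$ and

$$\Gamma_\pi:=\Phi(L')\asymp L^{2-\kappa}\,\frac{G_\pi(L')}{T(L)}.\tag{3.1}$$

For powers of two $x\le x'$, (2.3) gives

$$(x/x')^{2r+3/2}\le\Phi(x')/\Phi(x)\le8(x/x')^{2r+1/2}.$$

If $\Gamma_\pi\gtrsim1$, it follows that $L'\lesssim L_\pi$ and $\rho_n^\pi\lesssim\delta_n(s)$. Adaptation is then possible whenever Theorem 3.2(1) applies. If $\Gamma_\pi\lesssim L^{-c}$ for some $c>0$, even along a subsequence, then $\rho_n^\pi/\delta_n(s)$ exceeds a positive power of $N$ along it. Adaptation is then impossible.

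For part 1, we have $G_{\rm ni}(L')\ge T(L)/\sqrt{L'}$ and $G_{\rm sh}(L')\ge T(L)/\sqrt L$. Hence

$$\Gamma_{\rm ni}\gtrsim L^{2-3\kappa/2},\qquad\Gamma_{\rm sh}\gtrsim L^{3/2-\kappa}.$$

The interactive case follows, for every $r$, by inclusion of the protocol classes.

For part 2, (2.2) gives $G_{\rm sh}(L')\le T(L)\max(1,8\sqrt{L'}/L)$ and $G_{\rm si}(L')\le T(L)\sqrt{8L'/L}$. Hence

$$\Gamma_{\rm sh}\lesssim L^{2-\kappa}\vee L^{1-\kappa/2},\qquad\Gamma_{\rm si}\lesssim L^{(3-\kappa)/2}.$$

The non-interactive case follows by inclusion.

For part 4, let $\vartheta=\limsup_k\log T(k)/\log k\in[0,1]$. Take $k\to\infty$ along a sequence attaining this limit, and put $n=\lceil k^{2s+2}/T(k)\rceil$. Then $L\asymp k$, and

$$\Gamma_{\rm si}\le L^{2-\kappa+\kappa\vartheta/2-\vartheta+o(1)}=L^{-(\kappa-2)(1-\vartheta/2)+o(1)}.$$

This is polynomially small when $\kappa>2$. Part 3 is proved in Section 7. ∎

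## 4 Smoothness testing

For $r<s$, let $H_1(x)$ consist of the densities in $\Sigma(r)$ at $L^2$ distance at least $x$ from $\Sigma(s)$.

**Proposition 4.1.** *If $x_n=o(\underline\rho_n^\pi)$, all tests $\Psi_n$ based on protocols of class $\pi$ satisfy*

$$\liminf_n\Big[P_1(\Psi_n=1)+\sup_{f\in H_1(x_n)}P_f(\Psi_n=0)\Big]\ge1.$$

*The same holds along subsequences.*

The proof is in Appendix C. Its main input is Lemma A.2: up to a logarithm, no permitted channel carries more information in its best $k$ directions than the capacity on $k$ inputs.

*Proof of Theorem 3.2(2).* We use the usual reduction from confidence sets to tests. Suppose that $d_n=o(\underline\rho_n^\pi)$ along a subsequence. Choose $d_n\ll x_n\ll\underline\rho_n^\pi$ along it, fix any $s\in(r,S)$, and reject when $1\notin C_n$ or $|C_n|_2\ge x_n$.

The type I error is at most $\gamma+o(1)$. At $f\in H_1(x_n)$, acceptance forces $f\notin C_n$, so the type II error is at most $\gamma$. As $2\gamma<1$, this contradicts Proposition 4.1. The remaining bound $d_n\gtrsim\delta_n(t)$ is proved in Appendix C.3. ∎

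## 5 The construction

We follow the risk-estimation approach of Robins and van der Vaart (2006). There is no prescribed noise distribution to work with, so all reports are obtained from the next lemma. We write $|\cdot|$ for the Euclidean norm.

**Lemma 5.1.** *Let $k\ge1$, and let $h_1,\dots,h_k$ satisfy $\sum_l|h_l|\le B$ and $\|h_l\|_1\le B/k$. Suppose that $mT(2k)\ge64k\log(2k)$. Then $m$ non-interactive reports give an unbiased estimator of $(\langle f,h_l\rangle)_{l\le k}$ whose covariance, for all densities $f\le U$, is at most $vI$, where*

$$v=\frac{8(1+2U)B^2}{mT(2k)}.$$

*Each coordinate of the estimator is a sum of $m$ independent terms bounded by $12Bk/\{mT(2k)\}$.*

Let $n/\ell_n^2\le m\le n$ and $D_0\le D\le L_r$. Since $nT(2D)\gtrsim N\vee D^2\ge N^{1/4}D^{3/2}$, the lemma applies to $(\varphi_{D,l})_l$ for large $n$. Let $g_D$ be the projection onto $\Sigma(r)$ of the resulting estimator of $\Pi_Df$. For $f\in\Sigma(t)$ and $D=L_t$,

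$$\mathbb E\|g_D-f\|_2^2\lesssim D^{-2t}+\frac{D^2}{mT(2D)}\lesssim\frac nm\,\delta_n(t)^2.\tag{5.1}$$

The next result bounds the error of such a centre from the data. Put $a_n=1$ for $\pi\ne\mathrm{si}$ and $a_n=\ell_n^{1/2}$ for $\pi=\mathrm{si}$.

**Proposition 5.2.** *Let $n$ be large and $n/\ell_n^2\le m\le n$, and assume $r>1/2$ if $\pi=\mathrm{si}$. Given $g\in\Sigma(r)$, a protocol of class $\pi$ on $2m$ individuals produces $Y\ge0$ such that, for all $f\in\Sigma(r)$ and with $d=\|\Pi_{L_\pi}(f-g)\|_2$,*

$$P_f(Y\ge d^2)\ge\frac1{16},\qquad\mathbb E_fY\lesssim d^2+a_n\frac nm(\rho_n^\pi)^2.$$

*For $\pi\ne\mathrm{si}$, the channels do not depend on $g$.*

Both results are proved in Appendix B.

*Proof of Theorem 3.2(1).* Let $\mathcal D$ consist of all powers of two in $[D_0,L_r]$. If finitely many $t$ are prescribed, take instead the corresponding values $L_t$. Put

$$q=\lceil16\log(|\mathcal D|/\gamma)\rceil,\qquad m=\Big\lfloor\frac n{|\mathcal D|(2q+1)}\Big\rfloor.$$

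Since $|\mathcal D|\lesssim\ell_n$, the preceding results apply for large $n$. For the remaining $n$, take $C_n=\Sigma(r)$.

Using disjoint groups and independent seeds, compute for each $D\in\mathcal D$ the centre $g_D$ and $q$ copies $Y_{D,j}$ of the statistic of Proposition 5.2 with $g=g_D$. This protocol belongs to class $\pi$. Set

$$\widehat R_D^2=\max_{j\le q}Y_{D,j}+4b_rL_\pi^{-2r},\qquad C_n=\{h\in\Sigma(r):\|h-g_D\|_2\le\widehat R_D\text{ for all }D\in\mathcal D\}.$$

Both $f$ and $g_D$ lie in $\Sigma(r)$, so $\|(I-\Pi_{L_\pi})(f-g_D)\|_2^2\le4b_rL_\pi^{-2r}$. The probability of non-coverage is therefore at most $|\mathcal D|(15/16)^q\le\gamma$.

Now let $f\in\Sigma(t)$ and $D=L_t$. Every point of $C_n$ is within $\widehat R_D+\|g_D-f\|_2$ of $f$. Bounding the maximum by a sum and using (5.1),

$$\mathbb E\big(\widehat R_D+\|g_D-f\|_2\big)^2\lesssim|\mathcal D|\,q^2a_n\{\delta_n(t)\vee\rho_n^\pi\}^2.\tag{5.2}$$

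The prefactor is $O(\ell_n^2)$ in every case. It is bounded when $|\mathcal D|$ is bounded and $\pi\ne\mathrm{si}$. Markov's inequality finishes the proof. ∎

## 6 Beyond the boundary: adaptation under separation

Bull and Nickl (2013) recover adaptation by discarding rough densities close to the smooth class, and Khan and Randrianarisoa (2026) do so under LDP. The same device works for every constraint.

**Theorem 6.1.** *Let $r<s$, with $r>1/2$ if $\pi=\mathrm{si}$, and let $x_n\gg a_n^{1/2}\{\delta_n(s)\vee\rho_n^\pi\}$. There is a set with coverage $1-\gamma$ over $\Sigma(s)\cup H_1(x_n)$ whose diameter is of order $\delta_n(s)$ over $\Sigma(s)$ and of order $\delta_n(r)$ over $H_1(x_n)$.*

*Proof.* On one third of the sample, build $C_n$ with $\mathcal D=\{L_s\}$ and error level $\gamma/2$. By (5.1) and Markov's inequality, the other two thirds give balls $B_t$, $t\in\{r,s\}$, with radius $C\delta_n(t)$ and coverage $1-\gamma/2$ over $\Sigma(t)$. Take

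$$B_r\cap\big[(B_s\cap\Sigma(s))\cup(C_n\cap H_1(x_n))\big].$$

Coverage follows from a union bound, and the set lies in $B_r$. For $f\in\Sigma(s)$, (5.2) shows that $C_n\cap H_1(x_n)$ is empty with probability tending uniformly to one. The set then lies in $B_s$. ∎

## 7 Examples and sharpness

**Theorem 7.1.** *Suppose that $T(L)\asymp T(2)L^{2-\lambda}$, uniformly in $n$ and $L$, for some $\lambda\in[1,2]$. Then $\delta_n(t)\asymp N^{-t/(2t+\lambda)}$, and the boundary ratios are*

$$\kappa_{\rm ni}=\frac{2\lambda}{2\lambda-1},\qquad\kappa_{\rm sh}=\max\Big\{\lambda,\frac{2\lambda}{2\lambda-1}\Big\},\qquad\kappa_{\rm si}=2,$$

*the last for $r>1/2$.*

*Proof.* The rate follows from (2.4). In (3.1), $\Gamma_\pi\asymp L^{\lambda-\kappa e}$, where $e$ equals $\lambda-\frac12$, $\min(1,\lambda-\frac12)$ and $\lambda/2$ in the three cases. ∎

To bound capacities from below, we use the following channel $V_{k,p}$ on $k$ symbols. It reports the input with probability $p/2$, a uniform symbol with probability $p/2$, and a blank otherwise. Its likelihood ratios are at most $k+1$, and its average $\chi^2$ divergence from the mean output law is $p(k-1)/4$. For upper bounds, write $\mu=L^{-1}\sum_aW_a$ and $w_a=dW_a/d\mu\le L$.

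**Rényi privacy.** Fix $\lambda>1$ and $\alpha>0$. Require the Rényi divergence of order $\lambda$ between any two output laws to be at most $\alpha$. Convexity gives $\int w_a^\lambda d\mu\le e^{(\lambda-1)\alpha}$, whence $\int w_a^2d\mu\lesssim L^{(2-\lambda)_+}$.

Conversely, $V_{k,p}$ is permitted if $1+p(k+1)^{\lambda-1}\le e^{(\lambda-1)\alpha}$, which allows $p\asymp k^{1-\lambda}$. Thus $T(L)\asymp L^{(2-\lambda)_+}$, and Theorem 7.1 applies with exponent $\lambda\wedge2$. At order $3/2$ the three ratios are $3/2$, $3/2$ and $2$. Here shared randomness gains nothing, while interaction restores the classical range.

**Pure privacy.** Under $\alpha$-LDP, $e^{-\alpha}\le w_a\le e^\alpha$. For bounded $\alpha$, this and randomised response give $T(L)\asymp\alpha^2$. Theorem 7.1 with $\lambda=2$ recovers the ratio $4/3$ of Khan and Randrianarisoa, and gives $\kappa_{\rm sh}=2$.

Next take $e^\alpha=K=n^{1/(3r+1)}$. The bound $w_a\le L\wedge K$ and the channels $V_{k,1}$ give $T(L)\asymp L\wedge K$. From (2.4),

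$$L_{\rm sh}\asymp L_{\rm si}\asymp K^{3/2},\qquad\delta_n(s)\asymp n^{-s/(2s+1)}\quad(s\ge3r/2).$$

Hence $\rho_n^{\rm sh}\asymp\rho_n^{\rm si}\asymp\delta_n(3r/2)$, and $\delta_n(s)$ is polynomially smaller for $s>3r/2$. Both boundary ratios equal $3/2$.

**Approximate privacy.** Require $Q(A\mid x)\le e\,Q(A\mid x')+\beta$ for all $A,x,x'$. Then $\int(w_a-e)_+d\mu\le\beta$. Since $w_a^2\le ew_a+L(w_a-e)_+$, we get $T(L)\le e+\beta L$. Randomised response, and the channel that discloses its input with probability $\beta$, show that $T(L)\asymp1+\beta L$. A fixed $\beta\in(0,1)$ gives $\lambda=1$ and $\kappa_{\rm ni}=2$.

Finally take $1/\beta=K=n^{1/(6r+2)}$. Since $(K^3)^{2r+1}=nK\asymp nG_{\rm si}(K^3)$,

$$L_{\rm si}\asymp K^3,\qquad\delta_n(s)\asymp n^{-s/(2s+2)}\quad(s\ge3r).$$

Thus $\rho_n^{\rm si}\asymp\delta_n(3r)$, and $\kappa_{\rm si}=3$ for $r>1/2$. This completes the proof of Theorem 3.1(3).

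In this last example the disclosed records are too few to improve estimation over $\Sigma(3r)$, but they tell the other individuals in which direction to look for an error. The value of $\beta$ is much larger than a practical privacy guarantee would allow, and serves to show that $3$ is sharp.

## 8 Discussion

No constraint closed under preprocessing has a narrower non-interactive range than bounded LDP. That constraint is nevertheless among the most favourable once randomness is shared, where the worst ratio $3/2$ occurs for Rényi privacy of order $3/2$.

Two points remain unresolved. We have not determined the exact logarithmic factors. For interactive protocols with $r\le1/2$, the limits $3/2$ and $3$ hold, but we do not know whether $T$ determines the optimal diameter. Constraints tied to the geometry of the input, such as metric privacy, are not closed under preprocessing and fall outside the theory.

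## A Capacity and information matrices

Let $W$ be available with $L$ inputs. Put $\mu=L^{-1}\sum_aW_a$ and $w_a=dW_a/d\mu$, so that $\sum_aw_a=L$. With $w=(w_a)_a$, define

$$H=\frac1L\int(w-\mathbf1)(w-\mathbf1)^\top d\mu.$$

Then $H\mathbf1=0$, and $T(L)$ is the supremum of $\operatorname{tr}H$ over available $W$. Selecting, repeating or permuting inputs preserves availability. We use the convention $0/0=0$.

### A.1 Subsampling the inputs

For a non-empty set $A$ of inputs, put

$$\nu_A=\frac1{|A|}\sum_{a\in A}w_a,\qquad\Delta_k(a,A)=\int\frac{(w_a-\nu_A)^2}{\nu_A+w_a/k}\,d\mu.$$

**Lemma A.1.** *For $k\ge2$, $\ |A|^{-1}\sum_{a\in A}\Delta_k(a,A)\le4T(k)$.*

*Proof.* Draw $a_1,\dots,a_k$ independently and uniformly from $A$, and let $\bar w=k^{-1}\sum_iw_{a_i}$. The channel $(W_{a_i})_i$ is available, so

$$T(k)\ge\mathbb E\,\frac1{2k^2}\sum_{i\ne j}\int\frac{(w_{a_i}-w_{a_j})^2}{\bar w}\,d\mu\ge\frac14\,\mathbb E\int\frac{(w_{a_1}-w_{a_2})^2}{\bar w}\,d\mu.$$

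Given $a_1$, the mean of $w_{a_1}-w_{a_2}$ is $w_{a_1}-\nu_A$, and the mean of $\bar w$ is at most $\nu_A+w_{a_1}/k$. Apply Jensen's inequality to the convex function $(x,y)\mapsto x^2/y$. ∎

*Proof of (2.2).* Repeating each input $L/k$ times gives $T(k)\le T(L)$. For the other inequality, let $A$ contain all $L$ inputs. Then $\nu_A=1$ and $w_a\le L$, so Lemma A.1 gives $\operatorname{tr}H\le4(1+L/k)T(k)$. ∎

### A.2 The capacity controls the spectrum

The first bound below is a form of the fact that contraction is governed by binary inputs (Ordentlich and Polyanskiy, 2022). The second extends it to $k$ directions.

**Lemma A.2.** *The eigenvalues $\eta_1\ge\eta_2\ge\cdots$ of $H$ satisfy*

$$\eta_1\le2T(2),\qquad\eta_1+\dots+\eta_k\lesssim T(k)\log L\quad(2\le k\le L).$$

*Consequently $\|H\|_{\rm HS}\lesssim G_{\rm sh}(L)(\log L)^{3/2}$.*

*Proof.* Write $H=\mathcal K^*\mathcal K$, where $\mathcal Ku=L^{-1/2}\sum_au_a(w_a-1)\in L^2(\mu)$. The binary channel $(W_a,W_b)$ is available, so $\int(w_a-w_b)^2/(w_a+w_b)\,d\mu\le2T(2)$. By Cauchy–Schwarz, for $g\in L^2(\mu)$,

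$$|\mathcal K^*g|^2=\frac1{2L^2}\sum_{a,b}\Big(\int g(w_a-w_b)\,d\mu\Big)^2\le\frac{T(2)}{L^2}\sum_{a,b}\int g^2(w_a+w_b)\,d\mu=2T(2)\int g^2d\mu.$$

This proves the first bound.

For the second, let $A_0$ contain all inputs. Given $A_j$, let $B_j$ be the half of $A_j$ on which $\Delta_k(\cdot,A_j)$ is smallest, and put $A_{j+1}=A_j\setminus B_j$. When $A_j$ is a singleton, set $B_j=A_j$ and stop. The $1+\log_2L$ sets $B_j$ partition the inputs. Writing $\nu_j=\nu_{A_j}$ and using Lemma A.1, we have

$$|B_j|\le|A_j|=2^{-j}L,\qquad\nu_j\le2^j,\qquad\Delta_k(a,A_j)\le8T(k)\quad(a\in B_j).$$

For $a\in B_j$, decompose $w_a-1=\xi_a+(\nu_j-1)+\zeta_a$, where

$$\xi_a=(w_a-\nu_j)1\{w_a\le k\nu_j\},\qquad\zeta_a=(w_a-\nu_j)1\{w_a>k\nu_j\}.$$

Let $\mathcal K=\mathcal K_1+\mathcal K_2+\mathcal K_3$ be the corresponding decomposition.

On $\{w_a\le k\nu_j\}$, the denominator in $\Delta_k$ is at most $2^{j+1}$. Thus $\int\xi_a^2d\mu\le2^{j+4}T(k)$, and

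$$\|\mathcal K_1\|_{\rm HS}^2=\frac1L\sum_a\int\xi_a^2d\mu\le16T(k)(1+\log_2L).$$

Next, $\nu_j-1=\mathcal Ku$ for $u=\sqrt L\,1_{A_j}/|A_j|$, and $|u|^2=2^j$. The first bound gives $\int(\nu_j-1)^2d\mu\le2^{j+1}T(2)$. Hence $\|\mathcal K_2\|_{\rm HS}^2\le2T(2)(1+\log_2L)$.

On $\{w_a>k\nu_j\}$, we have $w_a-\nu_j\ge w_a/2$ and $\nu_j+w_a/k\le2w_a/k$. The integrand of $\Delta_k$ is therefore at least $k\zeta_a/4$, which gives $\int\zeta_ad\mu\le32T(k)/k$. Since $0\le\zeta_a\le w_a$,

$$(\mathcal K_3u)^2\le\Big(\frac1L\sum_a\zeta_a\Big)\sum_au_a^2\zeta_a\le\sum_au_a^2\zeta_a.$$

Thus $\|\mathcal K_3\|_{\rm op}^2\le32T(k)/k$. For orthonormal $e_1,\dots,e_k$, we conclude that

$$\sum_{i\le k}\|\mathcal Ke_i\|^2\le3\big(\|\mathcal K_1\|_{\rm HS}^2+\|\mathcal K_2\|_{\rm HS}^2+k\|\mathcal K_3\|_{\rm op}^2\big)\lesssim T(k)\log L.$$

Finally, $\eta_k\lesssim T(k)(\log L)/k$ and $\|H\|_{\rm HS}^2\le\eta_1^2+\sum_{k=2,4,\dots,L}k\eta_k^2$, which gives the last claim. ∎

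## B Confidence set based on projected loss

### B.1 Proof of Lemma 5.1

Encode $x$ as one of $2k$ symbols $(l,\pm)$, with probabilities

$$\frac{h_l^\pm(x)}B+\frac1{2k}\Big(1-\frac1B\sum_{l'}|h_{l'}(x)|\Big),$$

where $h^\pm$ are the positive and negative parts. Under $f\le U$, the law $p$ of the symbol satisfies

$$B(p_{l,+}-p_{l,-})=\langle f,h_l\rangle,\qquad\max_ap_a\le\frac{1+2U}{2k}.$$

Choose an available $W$ with $2k$ inputs and $\operatorname{tr}H\ge T(2k)/2$. Individual $i$ passes her symbol through $W$ after applying a fixed permutation of the inputs. Her channel belongs to $\mathcal Q$. Let $w^{(i)}$ and $H_i$ be the correspondingly permuted versions of $w$ and $H$.

To choose the permutations, first draw them independently and uniformly. By symmetry, $\mathbb EH_i$ equals $\operatorname{tr}H/(2k-1)$ times the identity on $\mathbf1^\perp$. Also $\|H_i\|_{\rm op}\le2$, by Lemma A.2.

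We use the matrix Chernoff inequality (Tropp, 2012, Remark 5.3). If independent positive semidefinite $d\times d$ matrices have norm at most $b$, and the mean of their sum has least eigenvalue $\eta$, then the sum has least eigenvalue at most $\eta/2$ with probability at most $de^{-\eta/(8b)}$. Here $d=2k-1$, $b=2$ and $\eta\ge mT(2k)/(4k)\ge16\log(2k)$, so this probability is below one. We may therefore fix deterministic permutations for which

$$M:=2k\sum_iH_i\succeq\tfrac14mT(2k)\,I\quad\text{on }\mathbf1^\perp.$$

They do not depend on the functions $h_l$.

The report $Z_i$ has $\mu$-density $p^\top w^{(i)}\le1+2U$. Hence $y_i=w^{(i)}(Z_i)-\mathbf1\in\mathbf1^\perp$ satisfies

$$\mathbb Ey_i=2kH_ip,\qquad\mathbb Ey_iy_i^\top\preceq(1+2U)\,2kH_i,\qquad|y_i|\le2k.$$

Inverting $M$ on $\mathbf1^\perp$, put $\widehat p=M^{-1}\sum_iy_i$. Its mean is $p-\mathbf1/(2k)$, and its covariance is at most $(1+2U)M^{-1}$. The estimator $B(\widehat p_{l,+}-\widehat p_{l,-})_l$ is the image of $\widehat p$ under a map of norm $\sqrt2B$, and all the claims follow. ∎

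### B.2 Proof of Proposition 5.2

Put $D=L_\pi$ and $u_l=\langle f-g,\varphi_{D,l}\rangle$, so that $d=|u|$. By (2.4),

$$\frac D{mG_\pi(D)}\asymp\frac nm(\rho_n^\pi)^2.\tag{B.1}$$

Moreover, $mG_\pi(D)\gtrsim D^{2r+1}/\ell_n^2\gg D\log D$ and $mT(2)\to\infty$. These bounds verify the sample-size condition in each use of Lemma 5.1 below.

**Without sequential interaction.** For $\pi=\mathrm{ni}$, take $k=D$ and $\epsilon_l=1$. For $\pi=\mathrm{sh}$, let $k$ attain the maximum defining $G_{\rm sh}(D)$, and let the seed supply independent uniform signs $\epsilon_l$. The latter is a signed form of the random compression of Acharya et al. (2020b).

Divide the indices into $k$ equal blocks $I_b$, and put $h_b=\sum_{l\in I_b}\epsilon_l\varphi_{D,l}$. By (2.1), Lemma 5.1 applies with $B=C_\psi\sqrt D$, and

$$\sqrt k\,v\lesssim\frac{D\sqrt k}{mT(k)}=\frac D{mG_\pi(D)}.$$

Let $X=\sum_b\langle f-g,h_b\rangle^2$. In the non-interactive case $X=d^2$. With random signs, expanding the square gives $\mathbb EX=d^2$ and $\mathbb EX^2\le3d^4$. In either case, the Paley–Zygmund inequality gives $P(X\ge d^2/2)\ge1/12$.

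Two groups of size $m$ give estimators of $(\langle f-g,h_b\rangle)_b$, after subtracting the known contribution of $g$. Let $V$ be their inner product. Given the signs, the two estimators are independent, so $V$ has mean $X$ and variance at most $2vX+kv^2$. By Chebyshev's inequality, with conditional probability at least $3/4$,

$$V\ge X-2\sqrt{2vX+kv^2}\ge X/2-6\sqrt k\,v.$$

Thus $Y=4(|V|+6\sqrt k\,v)$ is at least $d^2$ with probability at least $1/16$. The same moment bounds give $\mathbb EY\lesssim d^2+\sqrt k\,v$, and (B.1) concludes this case.

**With sequential interaction.** We adapt the two-stage idea of Berrett and Butucea (2020) and Butucea et al. (2023). On the first group, apply Lemma 5.1 to $(\varphi_{D,l})_l$. This gives an unbiased estimator $\widehat u$ of $u$ with covariance at most $vI$, where

$$v\lesssim\frac D{mT(D)}\le\frac D{mG_{\rm si}(D)}.$$

The centred summands of each coordinate are $O(v\sqrt D)$. Since $r>1/2$, we have $vD\log D\lesssim\ell_n^3D^{1-2r}\to0$. Put $\tau=\{6(r+1)v\log D\}^{1/2}$. Bernstein's inequality and a union bound show that, for large $n$, the event $\mathcal E=\{\max_l|\widehat u_l-u_l|\le\tau\}$ satisfies

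$$P(\mathcal E^c)\le2De^{-\tau^2/(3v)}\le D^{-2r}\le1/4.$$

Let $c_l=\widehat u_l1\{|\widehat u_l|\le2\tau\}$ and $F=\sum_l\widehat u_l^21\{|\widehat u_l|>2\tau\}$. On $\mathcal E$, every index contributing to $F$ has $1/2\le u_l/\widehat u_l\le3/2$. Consequently, on $\mathcal E$,

$$F\le4d^2,\qquad|\langle u,\widehat u\rangle-\langle u,c\rangle|\le\tfrac32F.\tag{B.2}$$

The function $h=\sum_lc_l\varphi_{D,l}$ is bounded by $2C_\psi\tau\sqrt D$. Apply Lemma 5.1 to it, with $k=1$, on the second group. This gives an estimator $V$ of $\langle f-g,h\rangle=\langle u,c\rangle$ that is conditionally unbiased. Its conditional standard deviation is at most a known number

$$\sigma\lesssim\tau\sqrt{\frac D{mT(2)}}\lesssim\frac{\ell_n^{1/2}D}{mG_{\rm si}(D)}.$$

Set $Y=\min\{2U,\ 2|V|+3F+4\sigma+4v\}$. By Chebyshev's inequality, each of the inequalities

$$\langle u,\widehat u\rangle\ge d^2-2d\sqrt v\ge d^2/2-2v,\qquad\langle u,c\rangle\le V+2\sigma$$

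holds with probability at least $3/4$. Together with (B.2) and $d^2\le2U$, they give $P(Y\ge d^2)\ge1/4$. Finally, (B.2) yields

$$\mathbb EY\lesssim\mathbb E|\langle u,\widehat u\rangle|+d^2+\sigma+v+P(\mathcal E^c)\lesssim d^2+\sigma+v+D^{-2r}.$$

Now apply (B.1). ∎

## C Lower bounds for smoothness testing and adaptation

### C.1 Information at one wavelet level

Fix $D$, write $\psi_l=\psi_{D,l}$, and put $f_\theta=1+\sum_l\theta_l\psi_l$. By (2.1), $\|f_\theta-1\|_\infty\le C_\psi\sqrt D\max_l|\theta_l|$. If this is at most $\frac12\wedge(U-1)$ and $|\theta|\le D^{-t}$, then $f_\theta\in\Sigma(t)$ and $f_\theta\ge1/2$.

For $Q\in\mathcal Q$, write $Qh=\int Q(\cdot\mid x)h(x)\,dx$. Let $y_l=d(Q\psi_l)/d(Q1)$ and $\mathcal I(Q)=\int yy^\top d(Q1)$. The report has density $1+\theta^\top y$ with respect to $Q1$. Since the output spaces are countably generated, these densities can be chosen measurably in the seed and the past.

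**Lemma C.1.** *For every $Q\in\mathcal Q$,*

$$\operatorname{tr}\mathcal I(Q)\lesssim T(D),\qquad\|\mathcal I(Q)\|_{\rm op}\lesssim T(2),\qquad\|\mathcal I(Q)\|_{\rm HS}\lesssim G_{\rm sh}(D)(\log D)^{3/2}.$$

*Proof.* Put $c_l=\|\psi_l\|_1/2$. The measures $W_{l,\pm}=Q(\psi_l^\pm/c_l)$ form an available channel with $2D$ inputs. Since $1\le\|\psi_l\|_1\|\psi_l\|_\infty$, (2.1) shows that its mean output law satisfies $\mu\le C_\psi^2\,Q1$.

Define $(A\theta)_{l,\pm}=\pm\sqrt{2D}\,c_l\theta_l$. Then $\|A\|_{\rm op}\le C_\psi$, $A\theta\perp\mathbf1$, and $Q(f_\theta-1)=(2D)^{-1/2}\sum_a(A\theta)_aW_a$. Changing the dominating measure gives

$$\theta^\top\mathcal I(Q)\theta\le C_\psi^2\int\Big(\frac{dQ(f_\theta-1)}{d\mu}\Big)^2d\mu=C_\psi^2(A\theta)^\top H(A\theta).$$

The $j$th eigenvalue of $\mathcal I(Q)$ is thus at most $C_\psi^4\eta_j$. Apply Lemma A.2, (2.2) and (2.3). ∎

The next lemma, and its use for interactive testing, follow Acharya et al. (2022).

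**Lemma C.2.** *Let $\omega$ be uniform on $\{-1,1\}^D$, and suppose that $f_{\varepsilon\omega}\ge1/2$ for every $\omega$. If $Z$ is generated from $f_{\varepsilon\omega}$ by a sequentially interactive protocol, then*

$$\mathbb E\,|\mathbb E(\omega\mid Z)|^2\lesssim\varepsilon^2nT(D).$$

*Proof.* Let $P_\pm$ be the laws of $Z$ given $\omega_l=\pm1$, let $P_\omega$ be its law given $\omega$, and let $\omega^l$ be $\omega$ with coordinate $l$ reversed. Then

$$\mathbb E\{\mathbb E(\omega_l\mid Z)^2\}=\int\frac{(dP_+-dP_-)^2}{2(dP_++dP_-)}\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le\mathbb E\,\mathrm{KL}(P_\omega\|P_{\omega^l}).$$

The last step uses convexity of the squared Hellinger distance and its bound by KL.

All conditional report densities are at least $1/2$. The chain rule and $\mathrm{KL}\le\chi^2$ therefore give

$$\mathrm{KL}(P_\omega\|P_{\omega^l})\le8\varepsilon^2\sum_i\mathbb E_\omega\,\mathcal I(Q_i)_{ll}.$$

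Sum over $l$ and use Lemma C.1. ∎

### C.2 Proof of Proposition 4.1

Increasing $x_n$ strengthens the claim, so assume $x=x_n\ge\rho_n^\pi/\ell_n$. Put $D=L_\pi$. All the priors below have $|\theta|=2x\le D^{-r}$. For large $n$, the distance from $f_\theta$ to $\Sigma(s)$ is then at least $2x-RD^{-s}\ge x$.

It suffices to find a prior supported on $\Sigma(r)$, of this form, whose mixture law approaches $P_1$ in total variation. We will use

$$x^2nG_\pi(D)/D\le(x/\rho_n^\pi)^2.\tag{C.1}$$

For deterministic channels, put $M=\sum_i\mathcal I(Q_i)$. If $\theta,\theta'$ are independent draws from a prior on densities, the mixture likelihood ratio has second moment

$$\mathbb E\prod_i\{1+\theta^\top\mathcal I(Q_i)\theta'\}\le\mathbb E\exp(\theta^\top M\theta'),\tag{C.2}$$

because each factor is non-negative. A second moment tending to one gives convergence in total variation.

**Non-interactive protocols.** As in Acharya et al. (2020a), we perturb in the directions that the channels transmit least. Let $e_1,\dots,e_{D/2}$ be orthonormal eigenvectors for the smallest eigenvalues of $M$. These eigenvalues are at most $2\operatorname{tr}M/D$. Take $\theta=\varepsilon\sum_j\omega_je_j$, with independent uniform signs and $\varepsilon^2=8x^2/D$.

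By Hoeffding's inequality, $\max_l|\theta_l|\le2\varepsilon\sqrt{\log D}$ with probability at least $1-2/D$. On that event $\|f_\theta-1\|_\infty\lesssim x\sqrt{\log D}\to0$, so $f_\theta\in\Sigma(r)$. Condition the prior on it. Using $\cosh z\le e^{z^2/2}$, the quantity (C.2) is at most

$$(1-2/D)^{-2}\exp\{\varepsilon^4(\operatorname{tr}M)^2/D\}.$$

By Lemma C.1 and (C.1), the exponent is $O\{(x/\rho_n^{\rm ni})^4\}$, which tends to zero.

**Shared randomness.** Take $\theta=\varepsilon\omega$, with $\omega$ uniform on $\{-1,1\}^D$ and $\varepsilon^2=4x^2/D$. Then $\|f_\theta-1\|_\infty\lesssim x\to0$. Condition on the seed. By Lemma C.1 and (C.1),

$$\varepsilon^2\|M\|_{\rm HS}\lesssim(x/\rho_n^{\rm sh})^2\ell_n^{3/2}\to0,$$

uniformly in the seed. Replacing $\omega'$ and then $\omega$ by standard Gaussian vectors can only increase the right side of (C.2), again because $\cosh z\le e^{z^2/2}$. That side is therefore at most

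$$\det(I-\varepsilon^4M^2)^{-1/2}\le\big(1-\varepsilon^4\|M\|_{\rm HS}^2\big)^{-1/2}\to1.$$

Averaging over the seed proves the claim.

**Sequential interaction.** Use the prior $\theta=\varepsilon\omega$ with $\varepsilon^2=4x^2/D$ again, and call the mixture law $\overline P$. Let $\bar\theta_i$ be the posterior mean given the seed and the first $i$ reports. By linearity, the conditional law of $Z_i$ given the past under $\overline P$ is $Q_if_{\bar\theta_{i-1}}$. The chain rule, $\mathrm{KL}\le\chi^2$, Jensen's inequality and Lemmas C.1 and C.2 give

$$\mathrm{KL}(\overline P\|P_1)\le\sum_i\mathbb E\,\bar\theta_{i-1}^\top\mathcal I(Q_i)\bar\theta_{i-1}\lesssim nT(2)\,\mathbb E|\bar\theta_n|^2\lesssim\varepsilon^4n^2T(2)T(D).$$

By (C.1), this is $O\{(x/\rho_n^{\rm si})^4\}$. Pinsker's inequality completes the proof. ∎

### C.3 The estimation term

Take $D=L_t$ and $\theta=\varepsilon\omega$, with $\omega$ uniform and $\varepsilon=cD^{-t-1/2}$ for a small constant $c\in(0,1)$. For large $n$, all the $f_\theta$ lie in $\Sigma(t)$. Since $nT(D)\le D^{2t+2}$, Lemma C.2 gives

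$$\mathbb E|\mathbb E(\omega\mid Z)|^2\le Cc^2D.\tag{C.3}$$

The Bayes risk for $\theta$ is thus at least $\varepsilon^2D(1-Cc^2)\gtrsim\delta_n(t)^2$. With (5.1), this identifies the minimax estimation rate.

Suppose now that an honest $C_n$ has diameter of order $d_n$ over $\Sigma(t)$, with $d_n=o\{\delta_n(t)\}$ along a subsequence. Let $\widehat\omega$ be the first sign vector, in a fixed order, such that $f_{\varepsilon\widehat\omega}\in C_n$. If there is none, choose it arbitrarily.

With probability at least $1-\gamma-o(1)$, the set covers $f_\theta$ and has diameter $o\{\delta_n(t)\}$. On that event $|\widehat\omega-\omega|^2=o(D)$. As $\langle\widehat\omega,\omega\rangle\ge-D$ always,

$$\mathbb E\langle\widehat\omega,\omega\rangle\ge\{1-2\gamma-o(1)\}D.$$

On the other hand, (C.3) and Cauchy–Schwarz give

$$\mathbb E\langle\widehat\omega,\omega\rangle=\mathbb E\langle\widehat\omega,\mathbb E(\omega\mid Z)\rangle\le c\sqrt C\,D.$$

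For $c$ small enough, these bounds contradict each other. Hence $d_n\gtrsim\delta_n(t)$, which completes the proof of Theorem 3.2. ∎
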